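\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ub}{\bar u}
\newcommand{\eps}{\varepsilon}

\title{The Worst-Case Wake-up Cost of Fluid Reservations\\ in Flow Network Scheduling of Periodic Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The flow network model of Cho and Easwaran schedules periodic real-time tasks by planning only the active jobs and reserving the fluid rate for all later jobs. One motivation for the model is that it allows idle time to be gathered into a few sleep intervals. We study how far the reservation limits this. For implicit-deadline tasks with integer parameters and a common release time, we compare the fewest wake-ups per hyper-period $H$ among the schedules that the model admits with the fewest among all feasible schedules. On any number $M$ of processors, we construct $M+1$ tasks for which one wake-up suffices, while every admitted schedule needs at least $\frac13\log_2H-4$. This holds in both the continuous-time and the discrete-time model. Conversely, for any $N$ such tasks with total utilization at most $M$, the continuous-time model admits a schedule within a factor $O(N^2\log H)$ of the optimum. The worst-case ratio in continuous time is therefore $\Theta(\log H)$ for every fixed $N>M$. The upper bound combines time-reversal symmetry with the sumset inequality on the circle. It needs the common release time: with offsets, the ratio can reach $\sqrt P/4$ for tasks of period $P$.
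\end{abstract}

\section{Introduction}

When the total utilization of a real-time task set is below the capacity of a multiprocessor, some processor time stays idle, and an idle processor can be put to sleep. Every wake-up costs energy. The amount of idle time is fixed by the task set, but the scheduler decides into how many intervals it is divided.

Schedulers that follow the fluid schedule closely, such as Pfair (Baruah et al., 1996) and the boundary-fair algorithm BF (Zhu et al., 2011), have little freedom in this respect. Cho and Easwaran (2018) proposed a more permissive framework. At every job release it builds a flow network over the jobs that are currently active. For all later jobs it reserves the capacity that they would use in the fluid schedule. Any flow that completes the active jobs is then a safe decision, and the authors name the aggregation of idle time as a use of this freedom.

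Their network is much smaller than the network of Horn (1974) for a whole hyper-period, but the reservation rules out some feasible schedules. We ask how many additional wake-ups this causes, even if the best flow is chosen at every step.

\subsection{Motivational example}

A task $\tau_i=(C_i,P_i)$ releases a job of length $C_i$ at every multiple of $P_i$, and the job is due at the next multiple. The utilization of the task is $u_i=C_i/P_i$. There are $N$ tasks with total utilization $U\le M$ on $M$ processors. The hyper-period $H$ is the least common multiple of the periods. We regard a schedule of $[0,H)$ as repeating forever, so time is the circle $\mathbb R/H\mathbb Z$.

\begin{definition}[Wake-ups]
Let $m(t)$ be the number of busy processors at time $t$. The number of \emph{wake-ups} of a schedule is the sum of the upward jumps of $m$ around the circle.
\end{definition}

This is the number of times that a processor changes from idle to busy if the lowest-numbered processors are always used first. No assignment to processors has fewer such changes.

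\begin{table}[h]
\centering
\caption{Example task set on one processor, with $H=30752$}
\label{tbl:example}
\begin{tabular}{|c|c|c|c|}
\hline
Task & $C_i$ & $P_i$ & $u_i$\\ \hline
$\tau_1$ & 928 & 961 & $928/961$\\
$\tau_2$ & 32 & 992 & $31/961$\\ \hline
\end{tabular}
\end{table}

The tasks in Table~\ref{tbl:example} leave 64 idle units per hyper-period. The processor can sleep for the first 32 units, run the jobs of the two tasks alternately without a pause, and sleep for the last 32 units. On the circle this is one sleep interval.

The flow network model forbids this schedule, because it cannot rely on delaying jobs that have not arrived. After $k$ periods of $\tau_1$ it allows at most $2k+2$ idle units. On the other hand, for $k\le31$ so little work has been released that at least $k$ units must have been idle. The accumulated idle time is confined between $k$ and $2k+2$, so the processor must sleep again roughly whenever $k$ doubles.

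\subsection{Contribution}

All results concern implicit-deadline periodic tasks with integer parameters and $U\le M$. Except in (3), all tasks are first released at time 0.

(1) For every $M$, we construct $M+1$ tasks with arbitrarily large $H$ for which one wake-up suffices, but every schedule admitted by the model has at least $\frac13\log_2H-4$ wake-ups. The bound holds in continuous and in discrete time, whatever edge costs are used. If the network is extended to cover a horizon $h$, about $\log_2(H/h)$ wake-ups remain necessary.

(2) We prove that in continuous time the loss is never more than $O(N^2\log H)$. Hence the worst-case ratio is $\Theta(\log H)$ for every fixed $N>M$. This is a statement about the best schedule that the model admits, and not about the particular algorithm fn-EDF of Cho and Easwaran.

(3) We show that the common release time is essential for (2). With release offsets, the continuous-time model can lose a factor $\sqrt P/4$ on tasks of period $P$.

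Table~\ref{tbl:comparison} collects the bounds. For a fixed number of tasks, the freedom that the model adds to boundary fairness reduces the worst-case loss from polynomial to logarithmic, and no choice of flows reduces it further.

\begin{table}[h]
\centering
\caption{Worst-case ratio of wake-ups to the optimum, for fixed $N=M+1$}
\label{tbl:comparison}
\begin{tabular}{|l|l|c|l|}
\hline
Best schedule that is & Releases & Ratio & Reference\\ \hline
boundary-fair & common & $\Omega(H^{1/3})$ & Corollary~\ref{cor:lower}\\
admitted, discrete time & common & $\Omega(\log H)$ & Corollary~\ref{cor:lower}\\
admitted, continuous time & common & $\Theta(\log H)$ & Corollary~\ref{cor:tight}\\
admitted, continuous time & offsets & $\Omega(\sqrt P)$ & Theorem~\ref{thm:offset}\\ \hline
\end{tabular}
\end{table}

Section~\ref{sec:bounds} states the model and proves the bounds. Section~\ref{sec:discussion} discusses their meaning and their limits. Section~\ref{sec:related} reviews related work, and Section~\ref{sec:conclusion} concludes.

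\section{Bounds on Wake-ups}
\label{sec:bounds}

\subsection{System model}

The parameters satisfy $1\le C_i\le P_i$. Preemption and migration are allowed, and a schedule has finitely many of them per hyper-period. A schedule is \emph{feasible} if at most $M$ jobs run at a time, no job runs on two processors at once, and every job of $\tau_i$ receives exactly $C_i$ units before its deadline. A \emph{boundary} of $\tau_i$ is a multiple of $P_i$. We write $w^*$ for the fewest wake-ups of a feasible schedule.

The \emph{lead} $x_i(t)$ is the work done on $\tau_i$ in $[0,t]$ minus $u_it$. A schedule is \emph{lag-free} if $x_i(t)\ge0$ for all $i$ at every boundary $t$ of any task. We write $I(t)=\int_0^t(M-m(s))\,ds$ for the accumulated idle time.

We recall the constraints of Cho and Easwaran (2018, Section 2.3). At a boundary $t$, the active job of $\tau_i$ has deadline $d_i$ and remaining work $c_i$. The deadlines cut $[t,d^{\max}]$, where $d^{\max}=\max_id_i$, into windows $W_1,W_2,\dots$ of lengths $l_1,l_2,\dots$. Task $\tau_i$ is \emph{active in} $W_k$ if $W_k$ ends by $d_i$, and it then receives an amount $X_{i,k}$ of execution there. The constraints are
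\begin{equation}\label{eq:aja}
\sum_kX_{i,k}=c_i,\qquad 0\le X_{i,k}\le l_k,\qquad
\sum_iX_{i,k}\le\Big(M-\sum_{i\text{ not active in }W_k}u_i\Big)l_k .
\end{equation}
The subtracted term is the \emph{fluid reservation}. The solutions of \eqref{eq:aja} are the complete flows of the network. Only the amounts $X_{i,1}$ are executed before the next network is built.

In the discrete-time model, the windows are cut at all boundaries up to $d^{\max}$, and the reservation for $\tau_i$ is what BF allocates to it. We use only the defining property of a boundary-fair schedule: at every boundary, each task has a lead strictly between $-1$ and $1$, and at its own boundaries its lead is 0 (Zhu et al., 2011).

\begin{definition}[Admitted schedule]
A feasible schedule is \emph{admitted} if, at every boundary, the amounts that it executes in $W_1$ extend to a solution of the constraints. The order of execution inside a window is arbitrary.
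\end{definition}

Every algorithm that takes its decisions from the network produces an admitted schedule.

\begin{lemma}\label{lem:basic}
\textup{(a)} Every feasible lag-free schedule is admitted in continuous time.

\textup{(b)} In continuous time, an admitted schedule satisfies $I(t)\le(M-U)d^{\max}$ at every boundary $t$. In discrete time, the same holds after adding the number of tasks with $d_i<d^{\max}$ to the right-hand side.
\end{lemma}

\begin{proof}
(a) At the end $t'$ of $W_1$, a job with $d_i>t'$ has at most $u_i(d_i-t')$ units left. Spread them uniformly over $[t',d_i]$. The rate of the job is at most $u_i$, so \eqref{eq:aja} follows from $U\le M$.

(b) Let $\rho_i$ be the total amount reserved for $\tau_i$ in $[d_i,d^{\max}]$. Summing the capacity constraints gives $\sum_ic_i\le M(d^{\max}-t)-\sum_i\rho_i$. The work done by time $t$ is $\sum_i(u_id_i-c_i)$. Hence
\[
I(t)=Mt-\sum_i(u_id_i-c_i)\le(M-U)d^{\max}+\sum_i\big(u_i(d^{\max}-d_i)-\rho_i\big).
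\]
In continuous time each term of the last sum is 0. In discrete time it is less than 1, and it is 0 if $d_i=d^{\max}$.
\end{proof}

\subsection{Lower bound with an example}

For $n\ge3$, let $\Gamma_n$ consist of
\[
\tau_1=(n^2-n-2,\;n^2),\qquad \tau_2=(n+1,\;n^2+n),
\]
and $M-1$ tasks $(n^2,n^2)$. Then $U=M-2/n^2$ and $H=n^2(n+1)$. The last $M-1$ tasks run at all times, so $\tau_1$ and $\tau_2$ share one processor. Table~\ref{tbl:example} is the case $n=31$, $M=1$.

\begin{theorem}\label{thm:lower}
The task set $\Gamma_n$ has a feasible schedule with integer switching times and one wake-up. If $h$ is a positive multiple of $n^2$, then every feasible schedule that satisfies
\begin{equation}\label{eq:horizon}
I(t)\le(M-U)(t+h)\qquad\text{for } t=0,n^2,2n^2,\dots,n^3
\end{equation}
has at least $\lfloor\log_2(H/4h)\rfloor$ wake-ups.
\end{theorem}

\begin{proof}
Starting at time $n+1$, run the $n+1$ jobs of $\tau_1$ and the $n$ jobs of $\tau_2$ alternately and without a pause. Since $C_1+C_2=n^2-1$, the $k$th job of $\tau_1$ occupies
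\[
[(k-1)n^2+n+2-k,\;kn^2-k].
\]
This lies between its release and its deadline for $1\le k\le n+1$. The $k$th job of $\tau_2$ occupies $[kn^2-k,\;kn^2-k+n+1]$. This lies in $[(k-1)(n^2+n),\,k(n^2+n)]$ for $1\le k\le n$. The only idle times are $[0,n+1]$ and $[H-n-1,H]$, which form one interval on the circle.

Now take a feasible schedule that satisfies \eqref{eq:horizon}, and let $\eta=h/n^2$. For $k\le n$, exactly $k$ jobs of each of $\tau_1$ and $\tau_2$ are released before time $kn^2$. Their total length is $k(n^2-1)$. Together with \eqref{eq:horizon}, this gives
\[
k\le I(kn^2)\le2(k+\eta)\qquad(0\le k\le n).
\]
Put $k_j=(2\eta+2)(2^j-1)$, so that $k_{j+1}-1=2(k_j+\eta)+1$. If $k_{j+1}\le n+1$, then
\[
I\big((k_{j+1}-1)n^2\big)>I(k_jn^2).
\]
So a processor is idle at some time between $k_jn^2$ and $(k_{j+1}-1)n^2$. In the following period $\tau_1$ must run, and all processors are then busy. Hence there is a wake-up in $(k_jn^2,k_{j+1}n^2)$. These intervals are disjoint, and their number is at least
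\[
\Big\lfloor\log_2\frac{n+1}{2\eta+2}\Big\rfloor\ge\Big\lfloor\log_2\frac{n+1}{4\eta}\Big\rfloor=\Big\lfloor\log_2\frac H{4h}\Big\rfloor .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:lower}
For $\Gamma_n$ we have $w^*=1$. Every admitted schedule, in either time model, has at least $\frac13\log_2H-4$ wake-ups. Every boundary-fair schedule has at least $(n+1)/2\ge\frac12H^{1/3}$ wake-ups.
\end{corollary}

\begin{proof}
The mean of $m$ is $U$, which is not an integer, so $w^*\ge1$. At $t=kn^2$ with $1\le k\le n$, we have $d^{\max}=t+n^2$, and only $\tau_2$ can have an earlier deadline. Since $(M-U)n^2=2$, Lemma~\ref{lem:basic}(b) gives \eqref{eq:horizon} with $h=2n^2$ in both models. Theorem~\ref{thm:lower} yields $\lfloor\log_2((n+1)/8)\rfloor$ wake-ups, and $H\le(n+1)^3$.

A boundary-fair schedule has $|I(kn^2)-2k|<1$ for all $k$. It therefore has idle time in each of the $n+1$ periods of $\tau_1$. One idle interval meets at most two of these periods.
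\end{proof}

\subsection{Frames for the general task model}
\label{sec:frames}

We turn to the upper bound, which is proved in continuous time. If $U$ is an integer, the fluid rates keep exactly $U$ processors busy. McNaughton's rule, recalled in Lemma~\ref{lem:tiling} below, turns them into a lag-free schedule without wake-ups. We therefore assume that $U$ is not an integer, so that $w^*\ge1$.

A task with $u_i=1$ runs at all times and does not affect the wake-ups. We set such tasks aside and assume $0<u_i<1$. From now on we use only that $H$ is a common multiple of the periods. Put
\[
\bar m=\lceil U\rceil,\qquad\eps=\bar m-U\in(0,1),\qquad\ub_i=1-u_i .
\]
For a set $A$ of tasks, $u(A)$ and $\ub(A)$ denote the sums of $u_i$ and $\ub_i$ over $A$.

The lead $x_i$ has slopes $\ub_i$ and $-u_i$, and it vanishes at the boundaries of $\tau_i$. So every feasible schedule satisfies
\begin{equation}\label{eq:corridor}
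-a_i(-t)\le x_i(t)\le a_i(t),\qquad\text{where } a_i(t)=\min\{\ub_ie,\;u_i(P_i-e)\},\quad e=t\bmod P_i .
\end{equation}
The two sides of \eqref{eq:corridor} are mirror images because all tasks have a boundary at 0. We also have
\[
a_i(t)=\min_{k\in\mathbb Z}\,\max\{\ub_i(t-kP_i),\,-u_i(t-kP_i)\}.
\]
The function $z\mapsto\max\{\ub_iz,-u_iz\}$ is subadditive, and therefore
\begin{equation}\label{eq:subadd}
a_i(t+t')\le a_i(t)+a_i(t').
\end{equation}
The maximum of $a_i$ is $\hat a_i=u_i\ub_iP_i$. We write $a_J=\sum_{i\in J}a_i$.

Our schedules are made of \emph{frames}. In a frame $[t_0,t_1]$ of length $D$, we keep $\bar m$ processors busy for the first $(1-\eps)D$ units and $\bar m-1$ processors busy for the last $\eps D$ units. If all leads are 0 at $t_0$, the total lead during the frame is
\[
L(s)=\min\{\eps(s-t_0),\;(1-\eps)(t_1-s)\}.
\]

\begin{definition}[Good frame]
A frame is \emph{good} if
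\begin{equation}\label{eq:good}
L(s)\le\sum_i\min\{a_i(s),\;\ub_i(s-t_0),\;u_i(t_1-s)\}\qquad\text{for all } s\in[t_0,t_1].
\end{equation}
Otherwise it is \emph{bad}.
\end{definition}

Condition \eqref{eq:good} looks at one instant at a time. On a multiprocessor, feasibility generally depends on unions of intervals as well. The next lemma shows that they are not needed here, because $L$ is concave.

\begin{lemma}[Decomposition]\label{lem:decomp}
On a good frame there are continuous piecewise linear functions $x_i\ge0$ with $\sum_ix_i=L$, such that $x_i$ has slopes in $[-u_i,\ub_i]$ and vanishes at $t_0$, at $t_1$ and at the boundaries of $\tau_i$.
\end{lemma}

\begin{proof}
For each task $\tau_i$, cut the frame at the boundaries of $\tau_i$. To each resulting piece $j=[v_j,v'_j]$ attach the tent
\[
T_j(s)=\min\{\ub_i(s-v_j),\;u_i(v'_j-s)\},
\]
extended by 0 outside the piece. Then \eqref{eq:good} says that $L\le\sum_jT_j$, where $j$ runs over the pieces of all tasks.

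Fix a finite grid that contains the ends and peaks of $L$ and of all tents. Let $V$ be the space of continuous functions on the frame that are linear between grid points and vanish at $t_0$ and $t_1$. For a piece $j$ of $\tau_i$, let $K_j\subset V$ consist of the nonnegative functions that vanish outside $(v_j,v'_j)$ and have slopes in $[-u_i,\ub_i]$. Each $K_j$ is compact and convex. It suffices to prove that $L\in\sum_jK_j$.

For $g\in V$ and an interior grid point $s$, let $b_g(s)=g'(s-)-g'(s+)$. Integration by parts gives two expressions for an inner product on $V$:
\[
\langle f,g\rangle=\int f'g'=\sum_sf(s)\,b_g(s)=\sum_sg(s)\,b_f(s).
\]
By the separating hyperplane theorem, it is enough to find, for each $\Psi\in V$, functions $y_j\in K_j$ with $\langle\Psi,L\rangle\le\sum_j\langle\Psi,y_j\rangle$.

Let $\Psi^*\in V$ be the least concave majorant of $\Psi$, and let $Q=\{s:b_{\Psi^*}(s)>0\}$. On $Q$ we have $\Psi^*=\Psi$. Let $y_j$ interpolate $T_j$ linearly at the points of $Q\cup\{t_0,t_1,v_j,v'_j\}$. Then $y_j\in K_j$. Moreover $b_{y_j}\le0$ outside $Q$, because the only possible kinks there are at $v_j$ and $v'_j$, where $y_j$ attains its minimum. Now
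\[
\langle\Psi,L\rangle\le\langle\Psi^*,L\rangle\le\sum_j\langle\Psi^*,T_j\rangle=\sum_j\langle\Psi^*,y_j\rangle\le\sum_j\langle\Psi,y_j\rangle .
\]
The first step uses $b_L\ge0$ and $\Psi\le\Psi^*$. The second uses $b_{\Psi^*}\ge0$ and $L\le\sum_jT_j$. The third holds because $y_j=T_j$ on $Q$. The last holds because $\Psi^*-\Psi$ is nonnegative and vanishes wherever $b_{y_j}>0$.
\end{proof}

\begin{lemma}\label{lem:tiling}
If the circle is partitioned into $f$ good frames, there is a feasible lag-free schedule with $f$ wake-ups.
\end{lemma}

\begin{proof}
Join the functions of Lemma~\ref{lem:decomp} and give $\tau_i$ the rate $u_i+x_i'\in[0,1]$. Every job receives exactly $C_i$ units. The rates sum to $\bar m$ in the first part of each frame and to $\bar m-1$ in the second.

Cut time at all boundaries and all changes of rate. In a resulting interval of length $l$, each task needs at most $l$ units, and the total is $ml$ for an integer $m\le M$. The wrap-around rule of McNaughton (1959) schedules these amounts so that exactly $m$ processors are busy throughout. At the ends of the interval the leads equal $x_i\ge0$. There is one wake-up at the start of each frame and no other.
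\end{proof}

\begin{lemma}\label{lem:short}
A frame with no boundary in its interior is good.
\end{lemma}

\begin{proof}
In such a frame, $a_i(s)\ge\min\{\ub_i(s-t_0),u_i(t_1-s)\}$. So the right-hand side of \eqref{eq:good} equals $\ub(R)(s-t_0)+u(F)(t_1-s)$ for some partition of the tasks into sets $R$ and $F$. The number $u(F)-\ub(R)=U-|R|$ is congruent to $-\eps$ modulo 1. Hence $u(F)\ge1-\eps$ or $\ub(R)\ge\eps$, and either inequality gives \eqref{eq:good}.
\end{proof}

In particular, the frames $[k,k+1]$ show that $w^*\le H$.

\subsection{Wake-ups of an unrestricted schedule}

A frame is bad when some set $J$ of tasks cannot hold enough lead at some instant. We now show that if such instants are dense all around the circle, then every feasible schedule has many wake-ups.

For a partition $(J,F,R)$ of the tasks, in which parts may be empty, define
\begin{equation}\label{eq:pq}
p=\eps+u(F)-\ub(R),\qquad q=1-p,\qquad\gamma=\eps q-\ub(R)=(1-\eps)p-u(F).
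\end{equation}
If $\gamma>0$, the two expressions for $\gamma$ show that $p,q>0$.

\begin{lemma}\label{lem:opt}
Let $\gamma>0$. Suppose that every closed interval of length $\theta$ contains a point $s$ with $a_J(s)\le Y$. Then
\[
\gamma H\le(2Y+4pq\theta)\,w^* .
\]
\end{lemma}

\begin{proof}
Fix a feasible schedule with $w=w^*$ wake-ups. Call an arc $[s,s']$ \emph{pinned} if $a_J(s)\le Y$ and $a_J(-s')\le Y$. By reflection, every closed interval of length $\theta$ also contains a point $s'$ with $a_J(-s')\le Y$.

Let $S$ be the whole circle or a disjoint union of at most $w$ pinned arcs. We bound the loss of lead on $S$, that is, $-\int_Sx_i'$, for each part of the partition.
\begin{itemize}
\item By \eqref{eq:corridor}, the tasks in $J$ together lose at most $2Y$ on each arc. On the whole circle they lose nothing.
\item A task in $F$ loses at most $u_i|S|$.
\item A task in $R$ loses on $S$ what it gains outside $S$, which is at most $\ub_i(H-|S|)$.
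\end{itemize}
All tasks together lose $\int_S(U-m)=\int_S(\bar m-m)-\eps|S|$. Therefore
\begin{equation}\label{eq:cut}
\int_S(\bar m-m)\le2Yw+p|S|+\ub(R)H .
\end{equation}

Let $\Sigma=\{t:m(t)<\bar m\}$ and $\sigma=|\Sigma|$. The mean of $m$ lies strictly between $\bar m-1$ and $\bar m$, so $\Sigma$ is neither empty nor the whole circle. Each component of $\Sigma$ ends in a wake-up, so there are at most $w$ components.

First extend each component by at most $\theta$ at each end to a pinned arc, and let $S$ be the union. It is the whole circle or a disjoint union of at most $w$ pinned arcs, and $|S|\le\sigma+2\theta w$. Outside $S$ we have $\bar m-m\le0$, so the left-hand side of \eqref{eq:cut} is at least $\int_0^H(\bar m-m)=\eps H$. Hence
\begin{equation}\label{eq:outer}
\eps H\le2Yw+p(\sigma+2\theta w)+\ub(R)H .
\end{equation}

Next discard the components of length at most $2\theta$, and shorten each of the others by at most $\theta$ at each end to a pinned arc. The union $S$ of these arcs has $|S|\ge\sigma-2\theta w$, and $\bar m-m\ge1$ in its interior. So \eqref{eq:cut} gives
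\begin{equation}\label{eq:inner}
q(\sigma-2\theta w)\le2Yw+\ub(R)H .
\end{equation}
Add $q$ times \eqref{eq:outer} to $p$ times \eqref{eq:inner}. The terms in $\sigma$ cancel, and the claim remains.
\end{proof}

\subsection{Upper bound on the continuous-time model}

Lemma~\ref{lem:opt} needs instants of small capacity everywhere on the circle, while bad frames may occur only in some places. We close this gap by adding such instants to one another, which \eqref{eq:subadd} permits. We use the sumset inequality on the circle (Raikov, 1939; Kneser, 1956): for nonempty compact sets $A,B\subseteq\mathbb R/H\mathbb Z$,
\begin{equation}\label{eq:kneser}
|A+B|\ge\min\{H,\;|A|+|B|\},
\end{equation}
where $|\cdot|$ is Lebesgue measure.

\begin{lemma}\label{lem:bad}
For every $D>0$, the set of $t_0\in[0,H)$ for which the frame $[t_0,t_0+D]$ is bad has measure at most $104N^2w^*D$.
\end{lemma}

\begin{proof}
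The set is open in the circle, so it is measurable. Put $G=H/(4Nw^*)$. For $\beta\in(0,1)$, let
\[
r_i(\beta)=\min\{u_i\beta,\;\ub_i(1-\beta)\}.
\]
A frame $[t_0,t_1]$ of length $D$ is bad exactly if, for some $\beta\in(0,1)$, the instant $s=t_1-\beta D$ satisfies
\begin{equation}\label{eq:fail}
\sum_i\min\{a_i(s),\,r_i(\beta)D\}<D\min\{\eps(1-\beta),\,(1-\eps)\beta\}.
\end{equation}

Each $\beta$ defines a partition $(J,F,R)$ as follows. Task $i$ belongs to $J$ if $\hat a_i<Gr_i(\beta)$. Otherwise it belongs to $F$ if $u_i\beta\le\ub_i(1-\beta)$, and to $R$ if not. The function $r_i$ first increases and then decreases. So, as $\beta$ grows, each task moves only forward in the order $F,J,R$, and at most $2N+1$ partitions occur.

Take a bad frame, with $\beta$ and $s$ as in \eqref{eq:fail}, and the partition defined by $\beta$.

\medskip
\noindent\emph{Case 1: some $i\in F\cup R$ has $a_i(s)<r_i(\beta)D$.}
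Since $r_i(\beta)\le\hat a_i/G$, we have $a_i(s)<u_i\ub_iP_iD/G$. Hence $s$ is within $P_iD/G$ of a boundary of $\tau_i$. If $i\in F$, then $u_i\beta\le\hat a_i/G$, so $t_1-s=\beta D\le P_iD/G$. If $i\in R$, then in the same way $s-t_0\le P_iD/G$.

Thus one end of the frame is within $2P_iD/G$ of a boundary of $\tau_i$. There are $H/P_i$ such boundaries, so these frames have measure at most $8HD/G=32Nw^*D$. Over all tasks, Case 1 accounts for measure at most $32N^2w^*D$.

\medskip
\noindent\emph{Case 2: every $i\in F\cup R$ has $a_i(s)\ge r_i(\beta)D$.}
Then \eqref{eq:fail} becomes
\begin{equation}\label{eq:failJ}
\sum_{i\in J}\min\{a_i(s),\,r_i(\beta)D\}<D\,g(\beta),
\end{equation}
where, for this partition and $z\in[0,1]$,
\[
g(z)=\min\{\eps(1-z),(1-\eps)z\}-u(F)z-\ub(R)(1-z)=
\begin{cases}\gamma-q(\eps-z)&\text{if }z\le\eps,\\ \gamma-p(z-\eps)&\text{if }z\ge\eps.\end{cases}
\]
We have $g(\beta)>0$, while $g(0)\le0$ and $g(1)\le0$. Hence the maximum of $g$ is $g(\eps)=\gamma>0$. It follows that $p,q>0$ and that $\beta\in[\eps-\gamma/q,\,\eps+\gamma/p]$. So $t_1-s$ lies in the interval
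\[
Z=[(\eps-\gamma/q)D,\;(\eps+\gamma/p)D],\qquad |Z|=\frac{\gamma D}{pq}.
\]

Let $J'=\{i\in J:\hat a_i>\gamma G\}$. For $i\in J'$ we have $r_i(\beta)>\hat a_i/G>\gamma$. The sum in \eqref{eq:failJ} is less than $\gamma D$, so its term for such an $i$ equals $a_i(s)$. Therefore $s$ belongs to the compact set
\[
A=\{t:a_{J'}(t)\le\gamma D\},
\]
and $t_1\in A+Z$. For the given $D$, the sets $A$ and $Z$ depend only on the partition.

Write $|A+Z|=\mu H$. Since $0\in A$, we have $0<\mu\le1$. Put $\nu=\lceil1/\mu\rceil\le2/\mu$. By \eqref{eq:kneser}, the sum of $\nu$ copies of $A+Z$ has measure $H$. It is compact, so it is the whole circle. Thus every closed interval of length $\theta=\nu\gamma D/(pq)$ contains a sum of $\nu$ points of $A$.

At such a point $a_{J'}\le\nu\gamma D$, by \eqref{eq:subadd}. The other tasks of $J$ contribute at most $\gamma G$ each. So Lemma~\ref{lem:opt} applies with $Y=\nu\gamma D+N\gamma G$. After division by $\gamma$, it gives
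\[
H\le(6\nu D+2NG)\,w^*=6\nu Dw^*+H/2 .
\]
Hence $\nu\ge H/(12w^*D)$, and $|A+Z|=\mu H\le2H/\nu\le24w^*D$. Over all partitions, Case 2 accounts for measure at most $24(2N+1)w^*D$.

\medskip
The two cases together give at most $(32N^2+48N+24)w^*D\le104N^2w^*D$.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider $N$ implicit-deadline periodic tasks with integer parameters, a common release time and non-integral total utilization $U\le M$. The continuous-time model admits a schedule with at most
\[
105\,N^2\,w^*\big(\log_2(H/w^*)+2\big)
\]
wake-ups. The schedule is lag-free and uses at most $\lceil U\rceil$ processors.
\end{theorem}

\begin{proof}
Choose a point of the circle uniformly at random. For $0\le k\le\lceil\log_2H\rceil$, cut the circle, starting at that point, into $2^k$ frames of length $H/2^k$. We call these the frames of level $k$.

Begin with the frame of level 0, and repeatedly replace a bad frame by its two halves until the last level is reached. A frame of the last level has length at most 1, so its interior contains at most one integer. If it is bad, then by Lemma~\ref{lem:short} it contains one, and cutting it there produces two good frames. We obtain a partition into good frames. Their number is at most one more than the total number of bad frames on all levels.

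The start of each frame is uniformly distributed on the circle. By Lemma~\ref{lem:bad}, the expected number of bad frames on level $k$ is at most
\[
2^k\cdot\frac{104N^2w^*\,(H/2^k)}{H}=104N^2w^* .
\]
The levels with $2^k\le w^*$ contain at most $2w^*-1$ frames altogether. There are at most $\log_2(H/w^*)+2$ other levels. So some choice of the starting point yields at most
\[
2w^*+104N^2w^*\big(\log_2(H/w^*)+2\big)
\]
good frames. Since $w^*\le H$, this is within the stated bound. Lemma~\ref{lem:tiling} turns the frames into a lag-free schedule, and Lemma~\ref{lem:basic}(a) shows that it is admitted.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $M$ and $N$. Consider all task sets as in Theorem~\ref{thm:upper} with hyper-period at most $H_0$. The largest ratio between the fewest wake-ups of a schedule admitted in continuous time and $w^*$ is $1$ if $N\le M$. If $N>M$, it is $\Theta(\log H_0)$ as $H_0\to\infty$.
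\end{corollary}

\begin{proof}
If $N\le M$, the capacity of a window in \eqref{eq:aja} is at least its length times the number of tasks active in it. Every feasible schedule is then admitted.

Let $N>M$. The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take the largest $n$ with $n^2(n+1)\le H_0$. Split $\tau_1$ in $\Gamma_n$ into $N-M$ tasks of period $n^2$ with the same total execution time, which is possible for large $n$. The proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower} apply unchanged.
\end{proof}

\subsection{Tasks with release offsets}

The constraints \eqref{eq:aja} also make sense when the tasks are first released at different times. Then the symmetry in \eqref{eq:corridor} and the inequality \eqref{eq:subadd} can both fail, and the loss can be much larger.

\begin{theorem}\label{thm:offset}
Let $n\ge2$ and $P=n^2$. Take $\tau_1=(P-n-1,P)$ and $M-1$ tasks $(P,P)$, first released at time $0$, and $\tau_2=(n,P)$, first released at time $n$. Some feasible schedule has one wake-up per $n$ periods. Every schedule admitted in continuous time has a wake-up in $(kP,(k+4)P)$ for each integer $k\ge1$. The ratio of the long-run wake-up rates is thus at least $\sqrt P/4$.
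\end{theorem}

\begin{proof}
Again $\tau_1$ and $\tau_2$ share one processor. Leave it idle in $[0,n]$, and then run $n$ jobs of each task alternately. The $k$th job of $\tau_1$ occupies $[(k-1)P+n+1-k,\,kP-k]$, and the $k$th job of $\tau_2$ occupies $[kP-k,\,kP-k+n]$. For $1\le k\le n$ both jobs lie between their releases and their deadlines. All released work is finished at time $nP$, so the pattern can be repeated.

In any feasible schedule $I(kP)\ge k$, because the two tasks release only $k(P-1)$ units before time $kP$. At the boundary $kP$, with $k\ge1$, the network ends at $(k+1)P$. By then, $k+1$ jobs of $\tau_1$ and $k$ jobs of $\tau_2$ must be complete, and a further $u_2(P-n)=n-1$ units are reserved. An admitted schedule therefore has
\[
I(kP)\le(k+1)P-(k+1)(P-n-1)-kn-(n-1)=k+2 .
\]
So there is idle time between $kP$ and $(k+3)P$, and $\tau_1$ runs in the next period.
\end{proof}

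Theorem~\ref{thm:upper} holds with any common multiple of the periods as $H$. Taking $H=nP$ here, its conclusion would allow only $O(\log n)$ wake-ups per $n$ periods for fixed $M$. So it does not extend to offsets.

\section{Discussion}
\label{sec:discussion}

The first issue is whether a larger network removes the loss. Suppose that the network built at time $t$ contains every job released before $t+h'$, and reserves fluid rates only for later jobs. The computation in Lemma~\ref{lem:basic}(b) then gives \eqref{eq:horizon} for any $h\ge h'+\max_iP_i$. By Theorem~\ref{thm:lower}, $o(\log H)$ wake-ups on $\Gamma_n$ require $h'\ge H^{1-o(1)}$. A bounded number of wake-ups requires a constant fraction of the hyper-period. This is close to the offline network that the model was designed to avoid.

The second issue is that a processor may stay awake during a short gap. Suppose that this costs 1 per time unit, that sleeping is free, and that a wake-up costs a positive integer $E$. In the proof of Theorem~\ref{thm:lower}, take $\eta=2$ and replace $2\eta+2$ by $2\eta+E+1$. Each of the disjoint intervals then contains at least $E$ idle units, so it costs at least $E$ whether or not the processor sleeps. On $\Gamma_n$, every admitted schedule thus spends at least $E\lfloor\log_2((n+1)/(E+5))\rfloor$ per hyper-period on idling and wake-ups, while the optimum spends at most $E$. This comparison excludes the energy used for execution.

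Three questions remain open. Our bounds do not determine the dependence on $N$, and the factor $N^2$ may not be necessary. The upper bound is proved only in continuous time. Finally, its schedule is found by inspecting whole frames, which may be much longer than a period. We do not know whether edge costs computed from the active jobs alone can achieve the same bound.

\section{Related work}
\label{sec:related}

The closest earlier work is that of Cho and Easwaran (2018), who introduced the constraints \eqref{eq:aja} and proved that they preserve schedulability. Sun et al.\ (2019) applied the model to the clustering of idle time and evaluated it experimentally. Legout et al.\ (2013) reduce static energy with an offline formulation over the hyper-period. On one processor, procrastination rules delay the end of a sleep interval by an amount derived from the utilizations (Lee et al., 2003; Jejurikar et al., 2004). We know of no earlier worst-case comparison between the wake-ups that fluid reservations permit and the offline optimum.

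For explicitly listed jobs, minimizing the number of idle intervals was studied by Baptiste (2006) and Demaine et al.\ (2007) for jobs of unit length. Antoniadis et al.\ (2020) give approximation algorithms for energy with wake-up costs on parallel machines. Bidlingmaier (2026) proves that this energy problem is strongly NP-complete and relates its online version to machine minimization. These results concern the computation of a schedule for arbitrary jobs. Ours concern the existence of a good schedule within the constraints \eqref{eq:aja}, and they depend on periodicity.

Several of our tools are borrowed. Lag-free schedules are a continuous-time analogue of the early-release fair schedules of Anderson and Srinivasan (2000). Inequality \eqref{eq:cut} is a cut condition of the kind that follows from the network of Horn (1974). Passing to a concave majorant is the standard device of isotonic regression (Barlow et al., 1972). Randomly shifted dyadic partitions are familiar from Arora (1998). Covering a group by repeated sums of a set of positive measure is the classical use of \eqref{eq:kneser}.

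\section{Conclusion}
\label{sec:conclusion}

We compared the schedules admitted by the flow network model with all feasible schedules, by the number of wake-ups. For a fixed number $N>M$ of implicit-deadline tasks with integer parameters and a common release time, the worst-case ratio in continuous time is $\Theta(\log H)$. The lower bound also holds in discrete time, and on our example it persists until the network covers $H^{1-o(1)}$ time units. With release offsets the ratio can be polynomial in the period. In these cases, a scheduler that is to approach the optimum must be able to rely on delaying jobs that have not yet been released.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Anderson, J.~H., \& Srinivasan, A. 2000. Early-release fair scheduling. In: \emph{Euromicro Conference on Real-Time Systems}.

Antoniadis, A., Garg, N., Kumar, G., \& Kumar, N. 2020. Parallel machine scheduling to minimize energy consumption. In: \emph{ACM-SIAM Symposium on Discrete Algorithms}.

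Arora, S. 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{Journal of the ACM}, \textbf{45}(5), 753--782.

Baptiste, P. 2006. Scheduling unit tasks to minimize the number of idle periods: a polynomial time algorithm for offline dynamic power management. In: \emph{ACM-SIAM Symposium on Discrete Algorithms}.

Barlow, R.~E., Bartholomew, D.~J., Bremner, J.~M., \& Brunk, H.~D. 1972. \emph{Statistical Inference under Order Restrictions}. Wiley.

Baruah, S.~K., Cohen, N.~K., Plaxton, C.~G., \& Varvel, D.~A. 1996. Proportionate progress: a notion of fairness in resource allocation. \emph{Algorithmica}, \textbf{15}(6), 600--625.

Bidlingmaier, G.~A. 2026. Minimum-energy scheduling with wake-up costs: online equivalence and offline complexity. arXiv:2612.08972.

Cho, H., \& Easwaran, A. 2018. Flow network models for online scheduling real-time tasks on multiprocessors. arXiv:1810.08342.

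Demaine, E.~D., Ghodsi, M., Hajiaghayi, M.~T., Sayedi-Roshkhar, A.~S., \& Zadimoghaddam, M. 2007. Scheduling to minimize gaps and power consumption. In: \emph{ACM Symposium on Parallelism in Algorithms and Architectures}.

Horn, W.~A. 1974. Some simple scheduling algorithms. \emph{Naval Research Logistics Quarterly}, \textbf{21}(1), 177--185.

Jejurikar, R., Pereira, C., \& Gupta, R. 2004. Leakage aware dynamic voltage scaling for real-time embedded systems. In: \emph{Design Automation Conference}.

Kneser, M. 1956. Summenmengen in lokalkompakten abelschen Gruppen. \emph{Mathematische Zeitschrift}, \textbf{66}, 88--110.

Lee, Y.-H., Reddy, K.~P., \& Krishna, C.~M. 2003. Scheduling techniques for reducing leakage power in hard real-time systems. In: \emph{Euromicro Conference on Real-Time Systems}.

Legout, V., Jan, M., \& Pautet, L. 2013. A scheduling algorithm to reduce the static energy consumption of multiprocessor real-time systems. In: \emph{International Conference on Real-Time Networks and Systems}.

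McNaughton, R. 1959. Scheduling with deadlines and loss functions. \emph{Management Science}, \textbf{6}(1), 1--12.

Raikov, D.~A. 1939. On the addition of point-sets in the sense of Schnirelmann. \emph{Matematicheskii Sbornik}, \textbf{5}(47), 425--440.

Sun, Y., Cho, H., Easwaran, A., Park, J.-D., \& Choi, B.-C. 2019. Flow network-based real-time scheduling for reducing static energy consumption on multiprocessors. \emph{IEEE Access}, \textbf{7}.

Zhu, D., Qi, X., Moss\'e, D., \& Melhem, R. 2011. An optimal boundary fair scheduling algorithm for multiprocessor real-time systems. \emph{Journal of Parallel and Distributed Computing}, \textbf{71}(10), 1411--1425.

\endgroup
\end{document}
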